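# On the Pure Privacy of Everlasting Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A private everlasting predictor receives one labeled sample and then classifies an endless stream of queries, protecting both the sample and the queries. Such predictors exist for every VC class under $(\varepsilon,\delta)$-differential privacy. Their sample size grows as $\delta\to0$, and $\delta$ has to shrink with the length of the stream. In this paper, we determine when this dependence can be removed. A class admits everlasting prediction with pure privacy ($\delta=0$) for every $\varepsilon$ if and only if its Littlestone dimension $d$ is finite. For every class with $d\ge 2$, small error $\alpha$ and $\varepsilon\le1/2$, the sample complexity is $d/(\alpha\varepsilon)$ up to one logarithmic factor, and some classes need that factor. Thus thresholds cannot be predicted with pure privacy from any finite sample, while some classes with no pure private learner can. Our predictor runs the exponential mechanism one answer at a time, without drawing a concept. In place of a prior, it uses a set function that is only approximately additive. It also tolerates poisoning: if only a $\gamma$ fraction of the queries is genuine, the sample size grows logarithmically in $1/\gamma$.

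## 1 Introduction

Publishing a model under differential privacy can be impossible even when learning is easy. Thresholds on an infinite domain are the standard example (Alon et al., 2019). Private prediction (Dwork and Feldman, 2018) avoids this obstacle by hiding the model and releasing only its answers. Naor et al. (2023) showed that such a service can run forever if it retrains on its own queries. Their *private everlasting predictor* protects the queries as well as the training set. For VC dimension $v$ and failure probability $\beta$, it uses
$$\tilde O\Big(\frac{v^2}{\alpha\varepsilon^2}\cdot\operatorname{polylog}\frac1{\beta\delta}\Big)$$
labeled examples.

Stemmer (2024) pointed out a difficulty with this guarantee. Serving $T$ users calls for $\delta\ll1/T$, so the sample size still grows with $T$. He asked whether prediction can be *truly* everlasting, with a sample size independent of the horizon. He achieved this under a relaxed definition, in which the $i$-th user has its own parameter $\delta(i)$ and these parameters are summable.

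We answer the question under the original definition. Suppose that one predictor is $(\varepsilon,\delta_T)$-private up to every horizon $T$, with $\delta_T\to0$. It is then $(\varepsilon,0)$-private, because each transcript is a prefix of the longer ones. So the question is which classes admit everlasting prediction with pure privacy. A class with a pure private learner does, since the learned model can be published. A class of infinite VC dimension does not. We prove that the boundary is the Littlestone dimension, which completes the following table of the parameter that must be finite.

| | Approximate privacy | Pure privacy |
|---|---|---|
| Learning | Littlestone dimension (Alon et al., 2019; Bun et al., 2020) | Representation dimension (Beimel et al., 2013) |
| Everlasting prediction | VC dimension (Naor et al., 2023) | **Littlestone dimension** |

Earlier predictors rely on advanced composition to answer more queries than they have examples. That tool is unavailable when $\delta=0$. We instead build a substitute for a prior on the class, which we call the Littlestone content. It gives every concept a noticeable weight, and splitting the class by the label of one point barely changes the total weight. Sampling each answer from these weights approximates the exponential mechanism, up to a small multiplicative error, on every transcript.

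For the converse, we show that query privacy limits how well the answers can jointly follow a random branch of a Littlestone tree. This gives a lower bound of order $\min\{d,\ln(\varepsilon/\delta)\}/(\alpha\varepsilon)$. In particular, growth with $1/\delta$ is unavoidable for every class of infinite Littlestone dimension, even if the predictor is tuned to $\delta$.

## 2 Related Work

**Private Prediction.** Dwork and Feldman (2018) study a single query. Bassily et al. (2018), Nandi and Bassily (2020) and Yan (2026) study streams of queries and require privacy only for the training set. The closest works are Naor et al. (2023) and Stemmer (2024), whose constructions use $\delta>0$. We take from Naor et al. the model and the idea of using the queries of one epoch as the training set of the next.

Stemmer also introduces robustness to poisoned queries. His generic bound is of order $v^2/(\alpha^2\gamma\varepsilon^2)$, and he asks for a dependence that is linear in $1/\alpha$ or sublinear in $1/\gamma$. He obtains both for rectangles and decision stumps. We obtain both for all Littlestone classes. Kaplan et al. (2023) and Sanyal (2026) study a different model, in which the true label is revealed after each round.

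**Privacy and the Littlestone Dimension.** Feldman and Xiao (2014) prove that pure private learning requires $\Omega(d)$ examples. They also show that finite $d$ is not sufficient, using lines in a finite plane. Their lower bounds concern a published hypothesis and do not apply to a predictor that changes with its queries. Our lower bounds are packing arguments in the sense of Hardt and Talwar (2010), and Section 6 uses the lines of Feldman and Xiao.

With $\delta>0$, Littlestone classes are learnable from $\operatorname{poly}(d)$ examples (Ghazi et al., 2021; Lyu, 2025), and indeed from $O(d\log d)$ examples (Moran and Yan, 2026). Our content has two antecedents. Ghazi et al. and Lyu decompose a class into pieces of smaller Littlestone dimension. Daniely and Helbertal (2013) use a potential that sums exponentials of Littlestone dimensions. What we need is that minimizing such a potential over all covers makes it almost additive.

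## 3 Sample Complexity of Everlasting Prediction

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a concept class. We take $\mathcal X$ countable to avoid questions of measurability. A complete binary tree with points at its internal nodes is *shattered* if the labels along each branch agree with some concept. The largest depth of a shattered tree is the Littlestone dimension $d=\operatorname{Ldim}(\mathcal H)$ (Littlestone, 1988). The VC dimension satisfies $v\le d$.

A predictor first receives a training set $S$ of $n$ labeled examples. Before round $t$, it holds a hypothesis $p_t$, which may be randomized as in Stemmer (2024). It receives a query $x_t$, answers $y_t\sim p_t(\cdot\mid x_t)$, and updates its state. It never receives another true label. For a distribution $P$ on labeled examples, the risk of a hypothesis is
$$L_P(p)=\mathbb E_{(x,y)\sim P}\,p(1-y\mid x).$$

**Definition 1 (Accuracy).** A predictor is $(\alpha,\beta)$-accurate if the following holds for every $P$ labeled by a concept in $\mathcal H$. When $S\sim P^n$ and the queries are independent draws from the marginal $D$ of $P$,
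$$\Pr\big[L_P(p_t)\le\alpha\ \text{ for all }t\ge1\big]\ge1-\beta .$$

We also consider two stronger requirements. An *agnostic* predictor achieves risk $\inf_{h\in\mathcal H}L_P(h)+\alpha$ for arbitrary $P$. A *$\gamma$-robust* predictor stays accurate when each query is, independently, a fresh draw from $D$ only with probability $\gamma$. We call those queries genuine. The others are chosen by an adversary who sees all earlier inputs and answers.

**Definition 2 (Privacy; Naor et al., 2023).** An adversary chooses the training set and, adaptively, the queries. At most once, it proposes two values for one training example or one query, and a hidden bit selects the value used. It sees every answer except the answer to the challenged query. The predictor is $(\varepsilon,\delta)$-private if, for every adversary, every finite horizon and every set $F$ of views,
$$\Pr[\mathrm{View}^b\in F]\le e^\varepsilon\Pr[\mathrm{View}^{1-b}\in F]+\delta,\qquad b\in\{0,1\}.$$

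Let $n_\delta(\mathcal H,\alpha,\varepsilon)$ be the least sample size of an $(\varepsilon,\delta)$-private and $(\alpha,1/20)$-accurate predictor. It is infinite if there is no such predictor.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for every class with $2\le d\le\infty$, every $0<\varepsilon\le1/2$ and every $0<\alpha\le10^{-4}$,*
$$c\,\frac d{\alpha\varepsilon}\ \le\ n_0(\mathcal H,\alpha,\varepsilon)\ \le\ C\,\frac d{\alpha\varepsilon}\ln\frac d{\alpha\varepsilon}.$$

The two inequalities follow from Theorems 2 and 3 below. The next examples separate this model from its two neighbors in the table.

**Example 1.** Thresholds on $\mathbb N$ have $v=1$ and $d=\infty$. They have a private everlasting predictor for every $\delta>0$ (Naor et al., 2023). In the range of Theorem 1, they have none for $\delta=0$.

**Example 2.** Let $\mathcal X$ be the disjoint union of the planes $\mathbb F_q^2$ over all primes $q$, and let each concept be a line in one plane. Two positive points determine the concept, and $d=2$. A pure private learner needs $\Omega(\log q)$ examples on the plane $\mathbb F_q^2$ (Feldman and Xiao, 2014), so the class has no such learner. Nevertheless, $\tilde O(1/(\alpha\varepsilon))$ examples suffice to predict it forever with pure privacy.

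## 4 Everlasting Prediction of Littlestone Classes

Throughout this section, $1\le d<\infty$. The proofs are in Appendix A.

### 4.1 Revisiting the Exponential Mechanism

Let $\operatorname{err}_S(h)$ be the number of mistakes of $h$ on $S$. For $\eta>0$, put
$$g_S(h)=e^{-\eta\operatorname{err}_S(h)}.$$
On a finite class, the exponential mechanism draws $h$ with probability proportional to $g_S(h)$ (McSherry and Talwar, 2007; Kasiviswanathan et al., 2008).

The answers of the drawn concept can also be generated one at a time. At each query, we compare the total weights of the surviving concepts that say $0$ and $1$. This procedure only needs a notion of total weight that is additive under splits by a single point. We now construct one that is nearly so.

**Definition 3 (Littlestone Content).** Fix an integer $\Lambda\ge1$. For bounded $g:\mathcal H\to[0,\infty)$, define
$$W(g)=\inf\Big\{\sum_i a_i\,\Lambda^{\operatorname{Ldim}(V_i)}\ :\ \sum_i a_i\mathbf 1_{V_i}\ge g\Big\},$$
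where the sums are finite, $a_i\ge0$, and the $V_i$ are nonempty subsets of $\mathcal H$.

Write $\mathbf 1_{x,y}(h)=\mathbf 1\{h(x)=y\}$. For sequences $\boldsymbol x,\boldsymbol y$, write $\mathbf 1_{\boldsymbol x,\boldsymbol y}=\prod_t\mathbf 1_{x_t,y_t}$.

**Lemma 1.** *The functional $W$ is monotone, positively homogeneous and subadditive. For every $g$ and $x$,*
$$\sup g\le W(g)\le\Lambda^d\sup g,\tag{1}$$
$$W(g)\le W(g\mathbf 1_{x,0})+W(g\mathbf 1_{x,1})\le(1+1/\Lambda)\,W(g).\tag{2}$$

Thus, for up to about $\Lambda$ queries, the class behaves like a finite class of at most $\Lambda^d$ concepts.

### 4.2 Sampling Answers Without a Concept

The *content sampler* starts from $g_0=g_S$ and uses the rule
$$p_t(y\mid x)=\frac{W(g_{t-1}\mathbf 1_{x,y})}{W(g_{t-1}\mathbf 1_{x,0})+W(g_{t-1}\mathbf 1_{x,1})},\qquad g_t=g_{t-1}\mathbf 1_{x_t,y_t}.\tag{3}$$
An answer of content zero is never given, so the denominator stays positive. Let $Q_S(\boldsymbol y\mid\boldsymbol x)$ be the probability of the answers $\boldsymbol y$ on the queries $\boldsymbol x$.

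**Lemma 2.** *For sequences of length at most $m$,*
$$e^{-m/\Lambda}\,\frac{W(g_S\mathbf 1_{\boldsymbol x,\boldsymbol y})}{W(g_S)}\le Q_S(\boldsymbol y\mid\boldsymbol x)\le\frac{W(g_S\mathbf 1_{\boldsymbol x,\boldsymbol y})}{W(g_S)}.\tag{4}$$
*If $S,S'$ differ in one example and $\boldsymbol x,\boldsymbol x'$ differ only in position $j$, then*
$$Q_S(\boldsymbol y\mid\boldsymbol x)\le e^{2\eta+m/\Lambda}\,Q_{S'}(\boldsymbol y\mid\boldsymbol x),\tag{5}$$
$$\sum_{y_j}Q_S(\boldsymbol y\mid\boldsymbol x)\le e^{(m+1)/\Lambda}\sum_{y_j}Q_S(\boldsymbol y\mid\boldsymbol x').\tag{6}$$

These inequalities hold for every transcript, which is why no $\delta$ appears. The next lemma shows that the sampler is also accurate, however its queries are chosen.

**Lemma 3.** *Let $\Lambda\ge\max\{m,d\}$ and $\zeta,\beta'\in(0,1)$. Define*
$$E=\frac1\eta\ln\frac{3\Lambda^d}{\zeta\beta'},\qquad G=\Big\{h\in\mathcal H:\operatorname{err}_S(h)\le\min_{h'\in\mathcal H}\operatorname{err}_S(h')+E\Big\}.$$
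*For any adaptive source of $m$ queries, both of the following hold with probability at least $1-\beta'$.*

*(a) Some concept in $G$ agrees with all $m$ answers.*

*(b) For every $t\le m$ and every distribution $P$,*
$$L_P(p_t)\le\sup_{h\in G}L_P(h)+\zeta+C_1(d/\Lambda)^{1/3},$$
*where $C_1$ is a universal constant.*

The tolerance $E$ depends on $\Lambda$ only through $d\ln\Lambda$. Hence the sampler can answer far more queries than it has examples.

### 4.3 Renewing the Training Set

Let $A$ be a sufficiently large universal constant, and put
$$K=\Big\lceil\frac{A\,d\ln(e/\beta)}{\alpha\gamma\varepsilon}\Big\rceil,\qquad K_r=2^rK,\qquad\eta=\varepsilon/4 .$$
The predictor starts with $S_0=S$ and does the following in epochs $r=0,1,2,\dots$

1. Run the content sampler on $S_r$ with $\Lambda_r=K_r^5$ for $m_r=K_r^4$ queries.
2. Let $S_{r+1}$ be the list of these queries, labeled by the answers given to them.

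The answers within an epoch are consistent with a concept. So the relabeling step of Naor et al. (2023) is not needed.

**Theorem 2.** *Let $\alpha,\beta,\gamma,\varepsilon\in(0,1]$. This predictor is $(\varepsilon,0)$-private. For a universal constant $C$, it is $(\alpha,\beta)$-accurate and $\gamma$-robust whenever*
$$n\ge C\,\frac{d\ln K+\ln(1/\beta)}{\alpha\varepsilon}.$$
*If also $n\ge C\,(v+\ln(1/\beta))/\alpha^2$, the same guarantee holds in the agnostic setting.*

Poisoned queries do little harm because they receive labels from the same accurate concept as the genuine ones. They only lengthen the epochs.

## 5 Query Privacy Forces a Finite Littlestone Dimension

One query can be answered with pure privacy for every VC class (Dwork and Feldman, 2018). An obstruction must therefore come from the joint law of many answers.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. For every class with $2\le d\le\infty$, every $0<\varepsilon\le1/2$, every $0<\alpha\le10^{-4}$ and every $0\le\delta\le\varepsilon/150$,*
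$$n_\delta(\mathcal H,\alpha,\varepsilon)\ge c\,\frac{\min\{d,\ln(\varepsilon/\delta)\}}{\alpha\varepsilon},$$
*where $\ln(\varepsilon/0)=\infty$.*

The proof is in Appendix B. It places the distribution on a uniformly random branch of a shattered tree. Once the training set is erased, the label of the deepest queried node is a fair coin that is independent of all inputs. That node is answered correctly with probability $1/2$. Erasing its query then costs only a factor $e^\varepsilon$, and exposes the next deepest node. Since $e^\varepsilon<2$, the probability of answering all nodes correctly decays exponentially in their number. The privacy budget of the training set has to pay for this decay.

**Corollary 1.** *Fix $0<\varepsilon\le1/2$ and $0<\alpha\le10^{-4}$. Then $n_\delta(\mathcal H,\alpha,\varepsilon)$ stays bounded as $\delta\to0$ if and only if $\mathcal H$ has finite Littlestone dimension. Otherwise, choosing $\delta\le1/T$ forces a sample size of $\Omega(\log T)$.*

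This follows directly from Theorems 2 and 3.

## 6 The Logarithmic Factor Is Necessary

The class of all functions on $d$ points has a pure private learner with $O(d/(\alpha\varepsilon))$ examples (Kasiviswanathan et al., 2008). It therefore meets the lower bound of Theorem 1. Other classes require a logarithm, as we prove in Appendix C.

**Proposition 1.** *There are universal constants $c,\varepsilon_0>0$ with the following property. For all integers $d\ge2$ and all $0<\varepsilon\le\varepsilon_0$, some class of Littlestone dimension at most $d$ satisfies*
$$n_0(\mathcal H,\alpha,\varepsilon)\ge c\,\frac{d\ln(1/\varepsilon)}{\alpha\varepsilon}\qquad\text{for all }0<\alpha\le10^{-4}.$$

When $\varepsilon\le\alpha/d$, this matches the upper bound of Theorem 1 up to a constant. In that range, neither side of the theorem can be improved as a function of the Littlestone dimension alone.

## 7 Conclusion

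The Littlestone dimension characterizes everlasting prediction with pure privacy, and determines its sample complexity up to a logarithmic factor. It also decides whether the sample size can be independent of the horizon under the original privacy definition. Our results are statistical, and we give no efficient method for evaluating the content. The lower bound assumes $\varepsilon\le1/2$, and we do not determine which classes can be predicted when $\varepsilon$ is a large constant.

## A Proofs in Section 4

We use two standard facts about $N$ independent examples (see Anthony and Bartlett, 1999). Here $C_0$ is a universal constant.

**(U1)** With probability at least $1-\beta'$, the empirical and true risks of all $h\in\mathcal H$ differ by at most $C_0\sqrt{(v+\ln(1/\beta'))/N}$. The expected supremum of this difference is at most $C_0\sqrt{v/N}$. The same bounds hold for the disagreement probabilities $D(h\ne h')$, uniformly over pairs in $\mathcal H$.

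**(U2)** If $N\ge C_0\big(v\ln(e/\alpha)+\ln(1/\beta')\big)/\alpha$, then with probability at least $1-\beta'$, every concept of empirical risk at most $\alpha/8$ has risk at most $\alpha/4$.

### A.1 Properties of the Content

*Proof of Lemma 1.* Call a feasible family $(a_i,V_i)$ in Definition 3 a cover of $g$. A cover of $g$ covers every smaller function, and covers can be scaled and concatenated. This gives the first three properties.

Every cover costs at least $\sum_ia_i\ge\sup g$. The single set $\mathcal H$ with coefficient $\sup g$ is a cover. This proves (1).

The left inequality in (2) is subadditivity. For the right inequality, write $w(V)=\Lambda^{\operatorname{Ldim}(V)}$ and $w(\emptyset)=0$. For nonempty $V$, let $V^y=\{h\in V:h(x)=y\}$. If both parts were nonempty and had dimension $\operatorname{Ldim}(V)$, joining their shattered trees under the root $x$ would give a deeper tree shattered by $V$. So one part is empty or has smaller dimension, and
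$$w(V^0)+w(V^1)\le(1+1/\Lambda)\,w(V).$$
If $(a_i,V_i)$ covers $g$, then $(a_i,V_i^y)$, with empty sets dropped, covers $g\mathbf 1_{x,y}$. Add the costs of these two covers and take the infimum. ∎

*Proof of Lemma 2.* If no concept agrees with $(\boldsymbol x,\boldsymbol y)$, all terms of (4) vanish. Otherwise, by (2), the denominator of (3) in round $t$ equals $\theta_tW(g_{t-1})$ for some $\theta_t\in[1,1+1/\Lambda]$. The product telescopes to
$$Q_S(\boldsymbol y\mid\boldsymbol x)=\frac{W(g_S\mathbf 1_{\boldsymbol x,\boldsymbol y})}{W(g_S)}\prod_t\theta_t^{-1},$$
which gives (4).

For neighboring training sets, $e^{-\eta}g_{S'}\le g_S\le e^\eta g_{S'}$. By monotonicity and homogeneity, the numerator and the denominator in (4) each change by a factor of at most $e^\eta$. This gives (5).

Finally, let $u=W(g_S\mathbf 1_{\boldsymbol x_{-j},\boldsymbol y_{-j}})/W(g_S)$, where position $j$ is omitted. This number does not depend on $x_j$. Applying (4), and then (2) at the point $x_j$, gives
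$$e^{-m/\Lambda}u\le\sum_{y_j}Q_S(\boldsymbol y\mid\boldsymbol x)\le(1+1/\Lambda)\,u .$$
The same bounds hold for $\boldsymbol x'$, and (6) follows. ∎

### A.2 Accuracy of One Epoch

*Proof of Lemma 3.* Let $B=\mathcal H\setminus G$ and $R_t=W(g_t\mathbf 1_B)/W(g_t)$. By (1),
$$R_0\le\Lambda^de^{-\eta E}=\zeta\beta'/3 .$$
Condition on the history and on $x_t$. By (3) and both sides of (2),
$$\mathbb E[R_t\mid\text{history},x_t]=\frac{\sum_yW(g_{t-1}\mathbf 1_B\mathbf 1_{x_t,y})}{\sum_yW(g_{t-1}\mathbf 1_{x_t,y})}\le(1+1/\Lambda)R_{t-1}.$$
So $(1+1/\Lambda)^{-t}R_t$ is a nonnegative supermartingale. Since $m\le\Lambda$, the maximal inequality gives
$$\Pr\big[\max_{0\le t\le m}R_t\ge\zeta\big]\le eR_0/\zeta\le\beta'.$$
Assume from now on that $R_t<\zeta$ for all $0\le t\le m$.

(a) By subadditivity, $W(g_m\mathbf 1_G)\ge(1-\zeta)W(g_m)>0$. Hence $g_m(h)>0$ for some $h\in G$, and this concept agrees with all answers.

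(b) Fix $t$ and $P$, and put $f=g_{t-1}\mathbf 1_G/W(g_{t-1})$, so that $W(f)\le1$. The denominator of (3) is at least $W(g_{t-1})$. By subadditivity,
$$p_t(1-y\mid x)\le\zeta+W(f\mathbf 1_{x,1-y}).\tag{7}$$

For the analysis only, draw $s\le\Lambda$ independent examples $(z_i,b_i)$ from $P$, and let $\hat L$ be their empirical risk. Subadditivity gives
$$W(f\mathbf 1_{z_i,1-b_i})\le\sum_{\boldsymbol u\in\{0,1\}^s:\,u_i\ne b_i}W(f\mathbf 1_{\boldsymbol z,\boldsymbol u}).$$
A pattern $\boldsymbol u$ contributes only if a concept of $G$ realizes it on $\boldsymbol z$. Averaging over $i$ and applying (2) $s$ times,
$$\frac1s\sum_iW(f\mathbf 1_{z_i,1-b_i})\le\sup_{h\in G}\hat L(h)\sum_{\boldsymbol u}W(f\mathbf 1_{\boldsymbol z,\boldsymbol u})\le(1+1/\Lambda)^s\sup_{h\in G}\hat L(h).$$
The right side is at most $\sup_{h\in G}\hat L(h)+2s/\Lambda$. Taking expectations and using (7) and (U1),
$$L_P(p_t)\le\zeta+\sup_{h\in G}L_P(h)+C_0\sqrt{d/s}+2s/\Lambda .$$
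Choose $s=\lceil\Lambda^{2/3}d^{1/3}\rceil$, which is at most $\Lambda$. This proves (b) with $C_1=C_0+4$. ∎

### A.3 Privacy and Accuracy over All Epochs

*Proof of Theorem 2.* **Privacy.** Taking $A\ge6$ ensures $m_r/\Lambda_r=1/K_r\le\varepsilon/6$. The factor in (5) is then at most $e^{2\varepsilon/3}$, and the factor in (6) is at most $e^{\varepsilon/3}$.

Fix a horizon and the coins of the adversary. A sequence of visible answers determines the challenge and all inputs under both values of the hidden bit. It therefore suffices to compare probabilities for fixed inputs. Write $\boldsymbol x^r,\boldsymbol y^r$ for the queries and answers of epoch $r$, truncated at the horizon. The probability of a complete sequence of answers is
$$\prod_rQ_{S_r}(\boldsymbol y^r\mid\boldsymbol x^r),\qquad S_{r+1}=(\boldsymbol x^r,\boldsymbol y^r),\tag{8}$$
where factor $r$ uses $\Lambda_r$.

If the challenge is a training example, only factor $0$ changes, and (5) applies.

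Suppose the challenge is query $j$ of epoch $r$. The probability of the view is the sum of (8) over the hidden answer $y^r_j$. Only factors $r$ and $r+1$ depend on the pair $(x^r_j,y^r_j)$. This pair is one example of $S_{r+1}$. By (5), as it ranges over all possible values, factor $r+1$ stays in an interval $[a,e^{2\varepsilon/3}a]$ for some $a\ge0$. By (6), the sum of factor $r$ over $y^r_j$ changes by a factor of at most $e^{\varepsilon/3}$. So the probabilities of the view are within a factor $e^\varepsilon$.

**Accuracy.** Put $\beta_r=2^{-r-3}\beta$ and $\zeta=\alpha/4$. Let $E_r,G_r$ be the quantities of Lemma 3 for epoch $r$, with $\beta'=\beta_r$. Thus
$$E_r=\frac4\varepsilon\Big(5d\ln K_r+\ln\frac{12}{\alpha\beta_r}\Big).$$
For large $A$, each of $\ln K_{r+1}$, $\ln(12/(\alpha\beta_{r+1}))$ and $d+\ln(1/\beta_r)$ is at most $K_r$. Since $d/\varepsilon\le K/A$, we also have $E_{r+1}\le24KK_r/A\le K_r^2$.

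Consider the following three events for each epoch $r$. Each fails with probability at most $\beta_r$.

1. The conclusions of Lemma 3 hold. We apply the lemma conditionally on the history before the epoch.
2. The epoch contains at least $K_r^3$ genuine queries. Their number is binomial with mean $\gamma K_r^4\ge2K_r^3$, so this fails with probability at most $e^{-K_r^3/4}\le\beta_r$.
3. On the first $K_r^3$ genuine queries from the start of the epoch, every pair $h,h'\in\mathcal H$ has empirical disagreement at least $D(h\ne h')-C_0/K_r$. These queries are independent draws from $D$, so this is (U1).

We also require that
$$\sup_{h\in G_0}L_P(h)\le\inf_{h\in\mathcal H}L_P(h)+\alpha/4 .\tag{9}$$
The assumed sample size gives $E_0/n\le\alpha/8$. So (9) holds with probability at least $1-\beta/4$, by (U2) in the realizable setting and by (U1) in the agnostic setting. The total failure probability is at most $\beta/4+3\sum_r\beta_r=\beta$. Assume that all these events hold.

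By Lemma 3(a), some $c_r\in G_r$ agrees with all of $S_{r+1}$. The minimum error on $S_{r+1}$ is therefore zero, and every $h\in G_{r+1}$ disagrees with $c_r$ on at most $E_{r+1}$ queries of epoch $r$. By events 2 and 3,
$$D(h\ne c_r)\le\frac{E_{r+1}}{K_r^3}+\frac{C_0}{K_r}\le\frac{1+C_0}{K_r}.$$
We have $L_P(h)\le L_P(c_r)+D(h\ne c_r)$ and $\sum_r1/K_r=2/K$. Starting from (9), it follows that for every $r$,
$$\sup_{h\in G_r}L_P(h)\le\inf_{h\in\mathcal H}L_P(h)+\frac\alpha4+\frac{2(1+C_0)}K\le\inf_{h\in\mathcal H}L_P(h)+\frac\alpha2 .$$
By Lemma 3(b), each hypothesis of epoch $r$ exceeds this bound by at most $\alpha/4+C_1(d/K^5)^{1/3}\le\alpha/2$. ∎

## B Proofs in Section 5

We use group privacy in the following form. Suppose two fixed inputs differ in $g$ entries, which may be training examples or queries. Let $F$ be an event that depends only on the answers to unchanged queries. Changing one entry at a time in Definition 2 gives
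$$\Pr[F]\le e^{g\varepsilon}\big(\Pr{}'[F]+g\delta\big).\tag{10}$$

*Proof of Theorem 3.* Let $s\ge1$ be any integer with
$$10^4(s-1)\le d-1\qquad\text{and}\qquad\delta\le\varepsilon e^{-5s}.$$
We show that $n>s/(10^8\alpha\varepsilon)$. This suffices, because the largest admissible $s$ is at least $10^{-4}\min\{d,\ln(\varepsilon/\delta)\}$, and every $s$ is admissible if this minimum is infinite. Suppose instead that $n\le s/(10^8\alpha\varepsilon)$.

**The distribution.** Let $k=\max\{1,10^4(s-1)\}$, and take a shattered tree of depth $k+1$ with root $z_0$. Each $\sigma\in\{0,1\}^k$ specifies a branch in the subtree below the label $0$. Its points are $z_1(\sigma),\dots,z_k(\sigma)$, where $z_i(\sigma)$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. Some concept $c_\sigma$ has $c_\sigma(z_0)=0$ and $c_\sigma(z_i(\sigma))=\sigma_i$ for all $i$.

Choose $\sigma$ uniformly, let $c_\sigma$ be the target, and put $\mu=10^4\alpha$. Give every training example and every query an independent *level*. It is $0$ with probability $1-\mu$ and each of $1,\dots,k$ with probability $\mu/k$. An entry of level $i$ is the point $z_i$. Given $\sigma$, this is an instance of Definition 1.

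Stop at the round $\tau$ in which the $s$-th query of nonzero level arrives. Let $I$ be the set of nonzero levels queried by then, and let $n'$ be the number of training examples of nonzero level.

**What accuracy implies.** We have $\mathbb E[\varepsilon n']=\varepsilon\mu n\le s/10^4$. Each of the $s$ queries of nonzero level repeats an earlier level with probability at most $(s-1)/k\le10^{-4}$, so $\mathbb E[s-|I|]\le s/10^4$.

Next, count the wrong answers in rounds $t\le\tau$ whose hypothesis has risk at most $\alpha$. Both $p_t$ and the event $\{\tau\ge t\}$ are determined before $x_t$ is drawn. So this count has expectation at most $\alpha\,\mathbb E\tau=\alpha s/\mu=s/10^4$.

By three applications of Markov's inequality and Definition 1, with probability at least $1-0.03-0.05=0.92$,
$$\varepsilon n'\le0.01s,\qquad|I|\ge0.99s,\qquad\text{at most }0.01s\text{ answers are wrong.}$$
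Hence we can fix all levels so that the first two conditions hold, and the third has conditional probability at least $0.92$. The levels are independent of $\sigma$, so $\sigma$ remains uniform.

**What privacy implies.** For $i\in I$, let $Y_i$ be the answer to the first query of level $i$. Fix an error pattern $\xi\in\{0,1\}^I$. Let $F_j$ be the event that $Y_i=\sigma_i\oplus\xi_i$ for all $i\in I$ with $i\le j$.

Define run $j$ by replacing every training example with $(z_0,0)$, and every query of level greater than $j$ with $z_0$. Let $a_j$ be the probability of $F_j$ in run $j$, so that $a_0=1$. Let $s_j$ be the number of queries of level $j$.

If $j\notin I$, then $a_j=a_{j-1}$. Suppose $j\in I$. The inputs of run $j$ depend only on $\sigma_1,\dots,\sigma_{j-1}$. Thus $\sigma_j$ is independent of these bits and all the answers jointly, and
$$a_j=\tfrac12\Pr[F_{j-1}\text{ in run }j].$$
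The event $F_{j-1}$ does not involve the answers to queries of level $j$. Applying (10) for each $\sigma$ and averaging gives
$$a_j\le\tfrac12e^{\varepsilon s_j}(a_{j-1}+s_j\delta).$$
Since $\sum_{j\ge1}s_j=s$, induction yields $a_k\le e^{\varepsilon s}(2^{-|I|}+s\delta)$. Restoring the training set by (10), we obtain in the original run
$$\Pr[F_k]\le e^{\varepsilon(s+n')}\big(2^{-|I|}+(s+n')\delta\big)\le e^{0.51s}\big(2^{-0.99s}+se^{-5s}\big).$$
The last step uses $\varepsilon\le1/2$ and $s+n'\le s/\varepsilon$.

By the entropy bound on binomial sums, at most $e^{0.057s}$ patterns $\xi$ have weight at most $0.01s$. So the probability of at most $0.01s$ wrong answers is bounded by
$$e^{0.567s}\big(2^{-0.99s}+se^{-5s}\big)\le e^{-0.119s}+se^{-4.4s}<0.91 .$$
This contradicts the lower bound of $0.92$. ∎

## C Proofs in Section 6

*Proof of Proposition 1.* Let $b=\lfloor d/2\rfloor$. For small $\varepsilon_0$, Bertrand's postulate gives a prime $q\ge5$ with
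$$\tfrac12(200\varepsilon)^{-1/2}\le q\le(200\varepsilon)^{-1/2}.$$
The domain consists of $b$ copies of $\mathbb F_q^2$, which have $N=bq^2$ points in total, and one more point $z_0$. A concept is the union of one nonvertical line $\ell_i$ in each copy. In each copy, an online learner can predict $1$ only on known positive points until it has seen two, and thereafter it knows the line. It makes at most $2b$ mistakes, so the Littlestone dimension is at most $d$.

Choose the lines independently and uniformly, and put $\mu=10^4\alpha$. Each example or query independently has one of three types.

- With probability $1-\mu$, it is $z_0$.
- With probability $\mu/2$, it is a *plane entry*, uniform on the $N$ points.
- With probability $\mu/2$, it is a *line entry*, uniform on the union of the lines.

Let $D'$ be the equal mixture of the last two distributions. Run the predictor for $T=\lceil20N/\mu\rceil\le21N/\mu$ rounds. Define $f(x)$ as the answer to the first plane query at $x$, or $0$ if there is none.

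**What accuracy implies.** Let $Z$ be the $D'$-mass of the points that either receive no plane query, or are answered wrongly in a plane query by a hypothesis of risk at most $\alpha$. Such a hypothesis has error at most $\alpha/\mu$ under $D'$. Each round is a plane query at a given point with probability $\mu/(2N)$. Therefore
$$\mathbb EZ\le e^{-10}+T\cdot\frac\mu{2N}\cdot\frac\alpha\mu\le0.0011 .$$
On the event of Definition 1, the error of $f$ under $D'$ is at most $Z$. The expected number of line queries is at most $10.5N$. By Markov's inequality and a union bound, all of the following hold with probability at least $1/2$:

- $f$ has error at most $1/16$ under $D'$;
- there are at most $200N$ line queries;
- at most $10\mu n$ training examples differ from $(z_0,0)$.

Fix the types so that the last two conditions hold and the first has conditional probability at least $1/2$.

**What privacy implies.** Replace all line queries with $z_0$ and all training examples with $(z_0,0)$. The function $f$ uses only the answers to plane queries. By (10) and $200\varepsilon N\le b$, it still has error at most $1/16$ with probability at least
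$$\tfrac12e^{-b-10\varepsilon\mu n}.$$
In the modified run, however, $f$ is independent of the lines.

Fix $f$. Let $\phi_i$ be its mean on copy $i$, and let $\psi_i$ be its mean on $\ell_i$. The ordinates of a random nonvertical line are uniform and pairwise independent. Thus $\mathbb E\psi_i=\phi_i$ and $\operatorname{Var}\psi_i\le1/(4q)$.

The error of $f$ under $D'$, conditioned on copy $i$, is at least $\frac12(1-\psi_i+\phi_i-1/q)$. For this error to be at most $1/8$, we need $\psi_i-\phi_i\ge1/2$. By Chebyshev's inequality, that has probability at most $1/q$. An overall error of at most $1/16$ requires it in at least half of the $b$ independent copies. Hence
$$\tfrac12e^{-b-10\varepsilon\mu n}\le2^bq^{-b/2},$$
which gives $10\varepsilon\mu n\ge\frac b2\ln q-3b$. For small $\varepsilon_0$, the right side is at least a constant times $d\ln(1/\varepsilon)$. Since $\mu=10^4\alpha$, the proposition follows. ∎
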